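\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Tbar}{\overline{T}}
\newcommand{\tmds}{\tau_{\mathrm{MDS}}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}

\title{Expected Recovery Time under Sequencing Errors:\\ Repair of MDS DNA Storage over a Fixed Alphabet\\ Is as Slow as Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
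\maketitle

\begin{abstract}
We determine the optimal container recovery time of MDS DNA-based distributed storage systems with sequencing errors. A file of $n(M-r)$ symbols is stored in $M$ containers of $n$ strands each, and any $M-r$ containers must determine it. A repair observes uniformly sampled strands of the surviving containers through a memoryless channel. We assume that the alphabet and the channel are fixed as $n\to\infty$, that strand indices are read correctly, and that any two strands can be confused. The optimal expected recovery time, in the worst case over the repair history, is then $(\tau+o(1))n$, where $\tau$ is the coverage depth at which a container yields $\frac{M-r}{M-1}$ symbols of information per strand. If there is no such depth, the time is superlinear. This is also the time needed to decode the entire file.

The lower bound holds for nonlinear codes and for \emph{functional} repair, even when the indices of all past reads are public. For $2\le r\le M-2$ it exceeds the cut-set bound, however rare the errors are. For smaller files, we determine the optimal time among schemes that keep read errors out of the new containers. Our main tool is a resampling theorem for arbitrarily distributed sources: if a quantity computed from a noisy random sample is insensitive to the read errors, then it can be recovered, up to sublinear entropy, from an independent sample.
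\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Synthetic DNA can hold digital data at very high density and for very long periods \cite{church,organick}. The data are written on short strands, which are kept together in a container, and they are retrieved by sequencing. A sequencer differs from an ordinary storage device in two ways. It returns randomly sampled strands instead of requested ones, and the strands that it returns contain errors \cite{heckel}.

Levy, Con, Yaakobi, and Kiah \cite{levy} introduced \emph{DNA-based distributed storage systems}, in which a file is spread over $M$ containers and a lost container is rebuilt by sequencing the others in parallel. They studied random sampling without errors. With $n$ strands per container and a scalar MDS code of redundancy $r$, they showed that the expected recovery time is about $\frac nr\ln n$, and they gave an example in which a regenerating code improves the next term. They left two matters for future work: which codes minimize the recovery time, and what happens when there are errors. This paper answers the first question in the presence of sequencing errors.

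One way to repair is to decode the whole file and encode it again. The main discovery of classical distributed storage is that much less information suffices. Dimakis et al.\ \cite{dimakis} showed that a node of an MDS system can be repaired by downloading a $1/r$ fraction of each survivor, and that this \emph{cut-set bound} is optimal. Their codes use \emph{functional} repair: the new node may differ from the lost one, provided that the file remains recoverable. Functional repair is very flexible. It attains the cut-set bound even when the helpers cannot compute and only hand over selected stored symbols \cite{hu,gao1,gao2}. It is therefore the natural candidate for DNA, because the new container can be adapted to whichever strands happen to be sampled.

We prove that sequencing errors rule this out. For MDS systems over a fixed alphabet, under any channel that can confuse every two strands, no repair scheme is asymptotically faster than decoding the whole file. The reason is not the information lost to errors, which may be arbitrarily small. An MDS system has no room to store errors, so the repair must remove them. We show that whatever is free of errors could also have been obtained from an independent sample. Adapting to the sample is then useless, and a single sample suffices to imitate a whole sequence of repairs.

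Earlier work on repair with errors treats erasures on the links \cite{gerami} or corrupted downloads \cite{rashmi,kim}, with helpers that can compute. In DNA storage, the time to decode an entire file is the subject of the coverage depth problem \cite{barlev}, which was extended to several containers with error-free reads in \cite{kong}. Information rates for noisy random sampling were studied in \cite{lenz,weinberger}. Our upper bound is a standard random coding argument of that kind, and the contribution of this paper is the lower bound. To the best of our knowledge, no optimal recovery time was known for repair from noisy random samples.

\subsection{Distributed DNA Storage with Noisy Reads}

Let $[n]\triangleq\{1,\ldots,n\}$. As in \cite{levy}, a strand is a symbol of an alphabet $\Sigma$ of size $q\ge2$, a container is a vector in $\Sigma^n$, and the index of a sampled strand is known. Entropies and $\log$ are taken to base $q$.

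\begin{definition}[Sequencing channel]
Let $W$ be a channel from $\Sigma$ to a finite set $\calY$. A \emph{read} of a container $x\in\Sigma^n$ is a pair $(i,y)$, where $i$ is uniform on $[n]$ and $y\sim W(\cdot\mid x_i)$. Different reads use independent randomness. The \emph{overlap} of $W$ is
\[
\alpha(W)\triangleq\min_{a,a'\in\Sigma}\ \sum_{y\in\calY}\min\{W(y\mid a),W(y\mid a')\},
\]
and $W$ is \emph{noisy} if $\alpha(W)>0$.
\end{definition}

For example, independent substitutions on strands of a fixed length give a noisy channel, for every error rate in $(0,1)$. The next definition allows nonlinear codes, randomization, functional repair, and stopping rules that depend on the data.

\begin{definition}[Repair scheme]\label{def:scheme}
Let $1\le r<M$, let $K\triangleq M-r$, and let $k\le Kn$. An $(n,M,r,k)$ \emph{repair scheme} stores a file $V$, uniform on $\Sigma^k$, in $M$ containers. It keeps a public \emph{record}. The initial record $R_0$ is independent of $V$ and supplies all the coins of the scheme. The initial contents are a function of $(V,R_0)$.

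Containers $j_1,j_2,\ldots$ fail one at a time. In the $\ell$-th repair, each time step delivers one read from each of the $M-1$ survivors. Using $R_{\ell-1}$, $j_\ell$, and these reads, the scheme stops at some time $T_\ell$ and writes a vector $U_\ell\in\Sigma^n$ into a new container. The record $R_\ell$ consists of $R_{\ell-1}$, $j_\ell$, $T_\ell$, and the indices of all the reads.
\end{definition}

\begin{definition}[Reliable and clean families]\label{def:reliable}
Consider a family of repair schemes with $n\to\infty$.
\begin{itemize}
\item It is \emph{reliable} if, for every fixed sequence of $\ell\ge0$ failures and every set of $K$ containers, $V$ can be decoded from $R_\ell$ and the current contents of these containers with error probability $o(1)$.
\item It is \emph{clean} if $H(U_\ell\mid V,R_\ell)=o(n)$ for every fixed sequence of $\ell\ge1$ failures.
\end{itemize}
\end{definition}

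Thus, in a clean family, a new container may depend on which strands were sampled, but essentially not on the errors made in reading them. \emph{Exact} repair, which restores the lost contents with probability $1-o(1)$, is clean by Fano's inequality.

\begin{definition}[Expected recovery time]
The \emph{expected recovery time} $\Tbar$ of a scheme is the supremum of $\E[T_\ell\mid R_{\ell-1}]$ over all $\ell$, all failure sequences, and all values of the record.
\end{definition}

For the codes of \cite{levy}, $\Tbar$ is the largest expected recovery time of a container.

\begin{remark}
The record plays the role of the coding coefficients in classical functional repair. It may be arbitrarily long, but it does not contain the \emph{values} of the reads. Information computed from these values has to be stored in a container. Our lower bounds still hold if each repair appends $o(n)$ further arbitrary symbols to the record, since these can be treated together with $T_\ell$ in the proofs.
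\end{remark}

\section{Our Results}

The parameters $M$, $r$, $\Sigma$, and $W$ are fixed, and all asymptotic notation refers to $n\to\infty$. Let $W^d$ be the channel that reads the same strand $d$ times. After $\tau n$ steps, the number of reads of a given strand is approximately $\Poi(\tau)$. For a distribution $P$ on $\Sigma$, the information per strand at \emph{coverage depth} $\tau$ is
\[
I_\tau(P)\triangleq\sum_{d\ge0}\frac{e^{-\tau}\tau^d}{d!}\,I(P,W^d),
\]
where $I(P,W^d)$ is the mutual information of $W^d$ with input distribution $P$. Such Poisson mixtures also appear in \cite{lenz,weinberger}. We write $I_\tau$ when $P$ is uniform.

\subsection{The MDS Case}

The systems analyzed in \cite{levy} store $k=n(M-r)$ symbols, which is the largest possible number. Let $\tmds$ be the solution of
\[
I_\tau=\frac{M-r}{M-1},
\]
and let $\tmds=\infty$ if there is none. When the rows of $W$ are distinct, $\tmds$ is finite exactly if $r\ge2$.

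\begin{theorem}\label{thm:mds}
Let $W$ be noisy. Every reliable family of repair schemes with $k=n(M-r)-o(n)$ satisfies
\[
\liminf_{n\to\infty}\Tbar/n\ge\tmds.
\]
If $\tmds<\infty$, then there is a reliable family with $k=n(M-r)$ and $\Tbar=(\tmds+o(1))n$. It performs exact repair by decoding the whole file.
\end{theorem}

The theorem does not assume that the family is clean. It also shows that any constant-factor speedup costs a constant fraction of the storage.

\begin{corollary}\label{cor:gap}
Let $W$ be noisy and $0<\tau<\tmds$. There is $\sigma>0$ such that every reliable family with $\Tbar\le\tau n$ has $k\le n(M-r-\sigma)$ for all large $n$.
\end{corollary}

For comparison, the cut-set argument of \cite{dimakis} asks that any $r$ survivors together supply $n$ symbols of information. This gives only $I_\tau\ge1/r$, which is strictly weaker than Theorem~\ref{thm:mds} for $2\le r\le M-2$.

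\begin{example}
Let $W$ be the binary symmetric channel with crossover probability $p$. For $M=4$, $r=2$, and $p=0.01$, the optimal recovery time is about $1.21n$, whereas the cut-set bound is about $0.76n$. The gap does not close when errors become rare. As $p\to0$ we have $I_\tau\to1-e^{-\tau}$, so for $r\ge2$ the two coefficients tend to $\ln\frac{M-1}{r-1}$ and $\ln\frac r{r-1}$. For $M=14$ and $r=4$, these limits are about $1.47$ and $0.29$.
\end{example}

\subsection{The Case of Smaller Files}

In classical systems, spare storage can be traded for still cheaper repair. The next theorem gives the whole tradeoff for clean families. For $0<\kappa\le K$, define
\[
\tau^*(\kappa)\triangleq\inf\bigl\{\tau>0:\ \text{some $P$ satisfies } K\,H(P)\ge\kappa\ \text{ and }\ (M-1)\,I_\tau(P)\ge\kappa\bigr\},
\]
with $\inf\emptyset=\infty$. The second condition says that the reads of a single repair carry as much information as the file.

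\begin{theorem}\label{thm:general}
Let $k\le Kn$ and $k/n\to\kappa\in(0,K]$.
\begin{enumerate}
\item For every $\tau>\tau^*(\kappa)$ there is an encoder such that any $K$ containers determine the file, and the file can be decoded from $\lfloor\tau n\rfloor$ reads of each of any $M-1$ containers with error probability $e^{-\Omega(n)}$. This gives a reliable and clean family with $\Tbar\le\tau n$.
\item If $W$ is noisy, then every reliable and clean family satisfies $\liminf\Tbar/n\ge\tau^*(\kappa)$.
\end{enumerate}
\end{theorem}

\subsection{A Resampling Theorem}

Both lower bounds rest on a statement that does not involve storage. A \emph{read-out} of $x\in\Sigma^N$ at depth $\tau$ is a pair $(D,Y)$ in which $D_1,\ldots,D_N$ are i.i.d.\ $\Poi(\tau)$ and, independently for each $i$, $Y_i\sim W^{D_i}(\cdot\mid x_i)$. A \emph{randomized function} of some variables is a function of these variables and of fresh independent randomness.

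\begin{theorem}\label{thm:resample}
Let $W$ be noisy and let $\tau,\epsilon>0$. There is $\delta>0$ such that the following holds for every $N$. Let $X\in\Sigma^N$ and $B$ have an arbitrary joint distribution. Given $(B,X)$, let $(D,Y)$ and $(D',Y')$ be independent read-outs of $X$ at depth $\tau$. Let $U$ be a randomized function of $(B,D,Y)$ with finitely many values. Then
\[
H(U\mid B,X,D)\le\delta N\quad\Longrightarrow\quad H(U\mid B,D,D',Y')\le\epsilon N.
\]
\end{theorem}

In the conclusion, one knows which strands were used to compute $U$, but one only has the values of an unrelated sample. The statement is false without noise. For instance, if $X$ is uniform, $B$ is constant, and $U$ lists the values of the sampled strands, then the first entropy is $0$ and the second is $e^{-\tau}(1-e^{-\tau})N$.

Theorem~\ref{thm:resample} is in the spirit of the theorem of G\'acs and K\"orner \cite{gacs}, by which an i.i.d.\ source and a sufficiently noisy copy of it share almost no common part. For a coded source the common part can be large. Our theorem says that, even then, nothing is gained by choosing it according to the sample.

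\begin{remark}[Scope]
The constants $\delta$ and $\sigma$ given by our proofs are very small and depend on $\Sigma$ and $W$. We do not treat alphabets that grow with $n$, errors in the indices, or recovery time amortized over many repairs. For $\kappa<K$, we do not determine the optimal time of schemes that admit errors into the containers and remove them later.
\end{remark}

\section{Preliminaries}

We use two known inequalities. The first is Marton's transportation inequality.

\begin{theorem}[\cite{marton}]\label{thm:marton}
Let $\mu$ be a product distribution on $\calO^N$, where $\calO$ is finite, and let $\nu$ be any distribution on $\calO^N$. There is a coupling of $\nu$ and $\mu$ whose expected Hamming distance is at most $\sqrt{\frac N2D_{\mathrm{KL}}(\nu\|\mu)}$, where the divergence is in nats.
\end{theorem}

The second is the strong data processing inequality with the Dobrushin coefficient.

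\begin{theorem}[\cite{cohen}; see also \cite{pw}]\label{thm:sdpi}
If $U\to X\to Y$ is a Markov chain of finite random variables and the channel from $X$ to $Y$ has overlap at least $\alpha$, then $I(U;Y)\le(1-\alpha)I(U;X)$.
\end{theorem}

For an event $G$, we write $H_G$ and $I_G$ for entropy and mutual information under the law conditioned on $G$.

\begin{lemma}\label{lem:event}
Let $\Pr[G]=p>0$. Then $p\,H_G(A\mid B)\le H(A\mid B)$ for every discrete $A$. If $V$ is uniform on $\Sigma^k$ and independent of $B$, then $H_G(V\mid B)\ge k-1/p$.
\end{lemma}
\begin{proof}
The first statement follows from $p\,H_G(A\mid B)\le H(A\mid B,\mathbf 1_G)$. For the second,
\[
k=H(V\mid B)\le1+H(V\mid B,\mathbf 1_G)\le1+p\,H_G(V\mid B)+(1-p)k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:info}
The function $I_\tau(P)$ is continuous and concave in $P$. As a function of $\tau>0$, it is continuous, and it is either identically zero or strictly increasing.
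\end{lemma}
\begin{proof}
Let $a_d=I(P,W^d)\in[0,1]$. Each $a_d$ is continuous and concave in $P$, and the series defining $I_\tau(P)$ converges uniformly in $P$. The sequence $a_d$ is nondecreasing, with $a_0=0$ and $a_d\le da_1$. If $a_1=0$, then $I_\tau(P)=0$ for all $\tau$. In general, the derivative in $\tau$ is $\sum_d\Pr[\Poi(\tau)=d](a_{d+1}-a_d)\ge e^{-\tau}a_1$.
\end{proof}

We will also use the following standard fact. If a container is read $\Poi(\tau n)$ times, then grouping the reads by index gives a read-out at depth $\tau$. Conversely, listing the reads of a read-out in uniformly random order gives a Poisson number of independent reads.

\section{Warmup: Proof of the Upper Bound in Theorem~\ref{thm:general}}

We apply an MDS code across the containers and relabel the symbols of each container at random. The relabeling preserves the MDS property and makes the code good for the sequencing channel.

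Fix $\tau>\tau^*(\kappa)$. By Lemma~\ref{lem:info}, there are $\tau_0<\tau$ and $P$ with $KH(P)\ge\kappa$ and $(M-1)I_{\tau_0}(P)>\kappa$. After moving $P$ slightly towards the uniform distribution, we may assume that $P$ has full support, and that either $P$ is uniform or $KH(P)>\kappa$. Let $\Lambda$ be the channel that reads a strand $\Poi(\tau_0)$ times and keeps at most the first $d_0$ outputs. For large enough $d_0$, we have $I\triangleq I(P,\Lambda)>\kappa/(M-1)$. Fix $0<\epsilon<I-\kappa/(M-1)$.

\medskip\noindent\textbf{The code.}
Let $Q=q^{\lceil k/K\rceil}$. For large $n$ there is an MDS code of length $M$ with $Q^K$ codewords over an alphabet of size $Q$: take a product of Reed--Solomon codes, one for each prime dividing $q$. Assign distinct codewords to the $q^k$ files. If $P$ is uniform, let $\calT=\Sigma^n$. Otherwise, let $\calT$ be the set of all vectors of a type $P_n$, where $P_n\to P$. In both cases, for large $n$,
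\begin{equation}\label{eq:type}
|\calT|\ge Q\qquad\text{and}\qquad 1/|\calT|\le q^{o(n)}P^n(x)\quad\text{for all }x\in\calT.
\end{equation}
Choose independent uniformly random injections $\phi_1,\ldots,\phi_M:[Q]\to\calT$. For the codeword $(c_1,\ldots,c_M)$, container $j$ stores $\phi_j(c_j)$. Clearly, any $K$ containers determine the file.

\medskip\noindent\textbf{The decoder.}
From each survivor $j$, use the first $\Poi(\tau_0n)$ reads to form an output $y_j$ of the memoryless channel $\Lambda^n$. More than $\lfloor\tau n\rfloor$ reads are needed only with probability $e^{-\Omega(n)}$. Say that $x$ \emph{fits} $y$ if
\[
\Lambda^n(y\mid x)\ge q^{n(I-\epsilon)}(P\Lambda)^n(y),
\]
where $P\Lambda$ is the output distribution of $\Lambda$ under $P$. The decoder looks for a unique file whose $M-1$ surviving containers all fit.

\begin{claim}
Averaged over the injections and the file, the decoder errs with probability $e^{-\Omega(n)}$.
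\end{claim}
\begin{proof}
For the true contents of a container, the log-likelihood ratio is a sum of $n$ independent bounded terms with total mean $n(I+o(1))$. By Hoeffding's inequality, they fit with probability $1-e^{-\Omega(n)}$.

Consider a wrong file whose codeword agrees with the true one in exactly $u$ surviving positions. Then $u\le K-1$, and there are at most $2^MQ^{K-u}$ such files. Condition on the true contents and on the outputs. In each of the other $M-1-u$ surviving positions, the wrong contents are uniform on $\calT$ with one point removed, independently across positions. For each possible output $y$, Markov's inequality shows that the vectors that fit $y$ have $P^n$-probability at most $q^{-n(I-\epsilon)}$. By \eqref{eq:type}, the probability that one of these files is accepted is at most $q^{n(e_u+o(1))}$, where
\[
e_u=\frac{K-u}{K}\kappa-(M-1-u)(I-\epsilon)\le(M-1-u)\Bigl(\frac{\kappa}{M-1}-I+\epsilon\Bigr)<0.
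\]
Here we used $\frac{K-u}K\le\frac{M-1-u}{M-1}$. Summing over $u$ completes the proof.
\end{proof}

Fix injections for which the sum of the error probabilities over the $M$ possible failures is $e^{-\Omega(n)}$. To repair, decode the file and encode it again. The first $\ell$ repairs are all exact with probability at least $1-\ell e^{-\Omega(n)}$, so the family is reliable and clean. This proves the first part of Theorem~\ref{thm:general}. \qed

\section{Proof of Theorem~\ref{thm:resample}}

We first prove a version with finitely many states, and we handle the Poisson tail at the end of the section. Let $\pi$ be a distribution with full support on a finite set $\calS$. For $s\in\calS$, let $W_s$ be a channel from $\Sigma$ to a finite set $\calO$ with overlap at least $\alpha>0$. A \emph{$\pi$-read-out} of $x\in\Sigma^N$ is a pair $(D,Y)$ with $D\sim\pi^N$ and, independently for each $i$, $Y_i\sim W_{D_i}(\cdot\mid x_i)$.

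\begin{proposition}\label{prop:finite}
Theorem~\ref{thm:resample} holds for $\pi$-read-outs, with $\delta$ depending only on $\epsilon,\pi,\alpha,q$, and $|\calO|$.
\end{proposition}

The proof has three steps. Claim~\ref{clm:fresh} shows that $U$ is nearly determined by new reads with the same states. Claim~\ref{clm:near} allows a small fraction of the states to change. Repeating this step would not lead to independent states, because its cost would accumulate. Instead, we collect many copies of $U$, computed at random perturbations of a common state vector $\Theta$. For a suitable number of copies, what this collection reveals about a single strand hardly depends on the corresponding coordinate of $\Theta$. Claims~\ref{clm:thin} and~\ref{clm:swap} use this to exchange all the states for independent ones.

The first step follows the use of concentration in converses for relay channels \cite{zhang,wu}. The second is the usual tensorization argument for less noisy channels \cite{pw}. The third combines Lindeberg's replacement method \cite{chatterjee} with an averaging over the amount of side information, an idea related to the perturbation argument of \cite{montanari}.

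Assume that $\epsilon<1$, and set
\[
\gamma=\epsilon/3,\qquad\eta=\alpha\gamma,\qquad c=\eta\min_s\pi(s),\qquad J=\lceil6/\epsilon\rceil.
\]
Throughout the proof we assume that $H(U\mid B,X,D)\le\delta N$. Put $\zeta=\sqrt{\delta\ln q/2}$ and
\[
\delta_1=\delta+h(\zeta)+\zeta\log|\calO|,
\]
where $h$ is the binary entropy function in base $q$. We choose $\delta$ so small that $\zeta\le1/2$ and $c^{-J}\delta_1\le\epsilon/6$.

\begin{claim}\label{clm:fresh}
Let $\widetilde Y$ be obtained from $X$ with the same states $D$ and fresh noise. Then $H(U\mid B,D,\widetilde Y)\le\delta_1N$.
\end{claim}
\begin{proof}
Given $(B,X,D)$, the law of $Y$ is a product distribution. The average divergence between the law of $Y$ given $(B,X,D,U)$ and this product distribution is $I(U;Y\mid B,X,D)\le\delta N$. For each value of $(B,X,D,U)$, couple the two laws by Theorem~\ref{thm:marton}, and call the second component $\widetilde Y$. The law of $\widetilde Y$ given $(B,X,D,U)$ does not depend on $U$, so $(B,X,D,U,\widetilde Y)$ has the joint distribution in the statement.

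By Jensen's inequality, the expected Hamming distance between $Y$ and $\widetilde Y$ is at most $\zeta N$. Fano's inequality in each coordinate and the concavity of $h$ give $H(Y\mid\widetilde Y)\le N(h(\zeta)+\zeta\log|\calO|)$. Since $U$ is a randomized function of $(B,D,Y)$, we also have $H(U\mid B,D,Y)=H(U\mid B,X,D,Y)\le\delta N$. Therefore
\[
H(U\mid B,D,\widetilde Y)\le H(Y\mid\widetilde Y)+H(U\mid B,D,Y)\le\delta_1N.\qedhere
\]
\end{proof}

Let $W_s^+$ be the channel that reveals its input with probability $\gamma$, applies $W_s$ otherwise, and reports which of the two happened. Define a transition matrix on $\calS$ by
\[
\Pi(s\mid\theta)=(1-\eta)\mathbf 1_{s=\theta}+\eta\,\pi(s).
\]
It is reversible with respect to $\pi$, and all its entries are at least $c$. Let $\Theta\sim\pi^N$ be independent of $(B,X)$. Let $Z$ be obtained by passing each $X_i$ through $W^+_{\Theta_i}$.

We generate $D$ from $\Theta$ by applying $\Pi$ independently in each coordinate, and then generate $U$ from its conditional law given $(B,X,D)$. We call such a pair $(D,U)$ a \emph{copy}. Since $D\sim\pi^N$, the joint law of $(B,X,D,U)$ is the original one.

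\begin{claim}\label{clm:near}
For a copy $(D,U)$, we have $H(U\mid B,D,\Theta,Z)\le\delta_1N$.
\end{claim}
\begin{proof}
Let $\widetilde Y$ be as in Claim~\ref{clm:fresh}. Given $(B,X,D)$, the variable $U$, the variables $\widetilde Y_i$, and the pairs $(\Theta_i,Z_i)$ are mutually independent. The laws of $\widetilde Y_i$ and $(\Theta_i,Z_i)$ depend only on $(X_i,D_i)$.

In $H(U\mid B,D,\widetilde Y)$, replace $\widetilde Y_i$ by $(\Theta_i,Z_i)$ one coordinate at a time. It suffices to show that no replacement increases the entropy. Fix $i$, and condition on the values of $B$, $D$, and the current observations in all the other coordinates. Under this conditioning, $U\to X_i\to(\widetilde Y_i,\Theta_i,Z_i)$ is a Markov chain. Moreover, $\Theta_i$ is independent of $(U,X_i)$, and by reversibility it equals $D_i$ with probability at least $1-\eta$.

Put $x=I(U;X_i)$ and $y=I(U;\widetilde Y_i)$ under the same conditioning. Theorem~\ref{thm:sdpi} gives $y\le(1-\alpha)x$. Hence
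\[
I(U;\Theta_i,Z_i)\ge\gamma x+(1-\gamma)(1-\eta)y\ge y+\gamma(x-y)-\eta x\ge y+(\alpha\gamma-\eta)x=y,
\]
as required.
\end{proof}

This claim is the only place in the proof of Proposition~\ref{prop:finite} that uses the overlap.

For $m\ge1$, let $L\sim\Poi(m)$ be independent of everything else. Given $(B,X,\Theta)$, draw $L$ independent copies $(D^{(1)},U^{(1)}),\ldots,(D^{(L)},U^{(L)})$. Write
\[
\calD_m=(L,D^{(1)},\ldots,D^{(L)}),\qquad\calU_m=(U^{(1)},\ldots,U^{(L)}).
\]
Let $\Theta'\sim\pi^N$ be a new independent state vector, and let $Z'$ be obtained by passing each $X_i$ through $W^+_{\Theta_i'}$ with fresh noise. Put $C_m=(B,\Theta,\Theta',\calD_m)$. By subadditivity and Claim~\ref{clm:near},
\begin{equation}\label{eq:many}
H(\calU_m\mid C_m,Z)\le m\,\delta_1N.
\end{equation}
Our goal is to replace $Z$ by $Z'$ in \eqref{eq:many}. For $i\in[N]$, let
\[
Q_i=\bigl(B,\ (\Theta_j,\Theta_j')_{j\ne i},\ (Z'_j)_{j<i},\ (Z_j)_{j>i}\bigr).
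\]
The variables $\Theta_i$, $\Theta_i'$, and $(X,Q_i)$ are mutually independent. For $s\in\calS$, let $O_{i,s}$ be an output of $W_s^+$ on $X_i$ with fresh noise, and define
\[
f_i(m;\theta,s)\triangleq I\bigl(X_i;O_{i,s}\mid Q_i,\calD_m,\calU_m,\Theta_i=\theta\bigr)\in[0,1].
\]
The next claim says that a change in one coordinate of $\Theta$ can be paid for by a constant factor in the number of copies.

\begin{claim}\label{clm:thin}
For all $m\ge1/c$, $i\in[N]$, and $\theta,\theta',s\in\calS$, we have $f_i(m;\theta,s)\le f_i(cm;\theta',s)$.
\end{claim}
\begin{proof}
Condition on $\Theta_i=\theta$. Keep each copy $(D^{(l)},U^{(l)})$ independently with probability
\[
\frac{c\,\Pi(D_i^{(l)}\mid\theta')}{\Pi(D_i^{(l)}\mid\theta)},
\]
which is at most $1$ because the denominator is at least $c$. Given $(X,Q_i)$, a copy is kept with probability $c$. In a kept copy, the $i$-th state has law $\Pi(\cdot\mid\theta')$, the other states have their original laws, and $U^{(l)}$ has its original law given $(B,X,D^{(l)})$. The law of $(X,Q_i)$ does not depend on $\Theta_i$. By Poisson thinning, $(X,Q_i)$ and the list of kept copies therefore have the same joint law as $(X,Q_i,\calD_{cm},\calU_{cm})$ has under $\Theta_i=\theta'$.

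Finally,
\[
f_i(m;\theta,s)=H(O_{i,s}\mid Q_i,\calD_m,\calU_m,\Theta_i=\theta)-H(O_{i,s}\mid X_i).
\]
Discarding copies can only increase the first term, and it does not affect the second.
\end{proof}

\begin{claim}\label{clm:swap}
There is $m\in\{c^{-1},c^{-2},\ldots,c^{-J}\}$ such that
\[
H(\calU_m\mid C_m,Z')\le H(\calU_m\mid C_m,Z)+N/J.
\]
\end{claim}
\begin{proof}
Fix $m\ge1/c$, and replace $Z_i$ by $Z_i'$ in the order $i=1,\ldots,N$. The $i$-th replacement changes the conditional entropy of $\calU_m$ by
\[
\Delta_i=I(\calU_m;Z_i\mid C_m,Q_i)-I(\calU_m;Z_i'\mid C_m,Q_i).
\]
Given $(X_i,\Theta_i)$, the variable $Z_i$ is independent of $(C_m,Q_i,\calU_m)$. Hence
\[
I(\calU_m;Z_i\mid C_m,Q_i)=I(X_i;Z_i\mid C_m,Q_i)-I(X_i;Z_i\mid C_m,Q_i,\calU_m),
\]
and the same identity holds for $Z_i'$.

Given $Q_i$, the triple $(\Theta_i,\Theta_i',\calD_m)$ is independent of $X_i$. Thus the first term on the right equals $\sum_s\pi(s)I(X_i;O_{i,s}\mid Q_i)$, both for $Z_i$ and for $Z_i'$, and it cancels in $\Delta_i$. For $Z_i$, the second term is
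\[
F_i(m)\triangleq\sum_s\pi(s)f_i(m;s,s).
\]
For $Z_i'$, it is $\sum_{\theta,s}\pi(\theta)\pi(s)f_i(m;\theta,s)$, because $\Theta_i'$ is independent of $(X,Q_i,\Theta_i,\calD_m,\calU_m)$. By Claim~\ref{clm:thin} with $\theta'=s$, this sum is at most $F_i(cm)$. We obtain $\Delta_i\le F_i(cm)-F_i(m)$.

Let $F=\sum_iF_i$, which takes values in $[0,N]$. We have shown that
\[
H(\calU_m\mid C_m,Z')-H(\calU_m\mid C_m,Z)\le F(cm)-F(m).
\]
Over the $J$ values of $m$ in the statement, the right-hand sides sum to $F(1)-F(c^{-J})\le N$. So one of them is at most $N/J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Take $m$ from Claim~\ref{clm:swap}. By \eqref{eq:many} and the choice of $J$ and $\delta$,
\[
H(\calU_m\mid C_m,Z')\le(c^{-J}\delta_1+1/J)N\le\epsilon N/3.
\]
The event $L\ge1$ has probability at least $1-e^{-1}>1/2$. The pair $(\Theta,\calD_m)$ is independent of $(B,X,\Theta',Z')$, and on this event it affects $U^{(1)}$ only through $D^{(1)}$. Keeping just the first copy therefore gives
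\[
H(U\mid B,D,\Theta',Z')\le2H(\calU_m\mid C_m,Z')\le2\epsilon N/3.
\]
We can generate $(\Theta',Z')$ from a $\pi$-read-out $(D',Y')$. Set $\Theta'=D'$, and reveal $X_i$ for $i$ in an independent random set $A$ that contains each index with probability $\gamma$. Then
\[
H(U\mid B,D,D',Y')\le H(U\mid B,D,\Theta',Z')+H(X_A\mid A)\le2\epsilon N/3+\gamma N=\epsilon N.\qedhere
\]
\end{proof}

It remains to remove the bound on the number of states.

\begin{proof}[Proof of Theorem~\ref{thm:resample}]
Choose $d_0$ with $\Pr[\Poi(\tau)>d_0]\le\epsilon/2$. Let $\pi$ be the law of $\Poi(\tau)$ conditioned to be at most $d_0$, and let $W_d=W^d$ for $0\le d\le d_0$. A minimum of products is at least the product of the minima, so each of these channels has overlap at least $\alpha(W)^{d_0}>0$. Let $\delta$ be given by Proposition~\ref{prop:finite} for $\epsilon/2$.

Put $A=\{i:D_i>d_0\}$ and $\widehat B=(B,A,D_A,X_A)$. Form $(\widehat D,\widehat Y)$ from $(D,Y)$ by redrawing each coordinate in $A$, with a fresh state from $\pi$ and fresh noise. Given $(\widehat B,X)$, this is a $\pi$-read-out of $X$. Moreover, $U$ is distributed as a randomized function of $(\widehat B,\widehat D,\widehat Y)$, because $Y_A$ can be generated from $(D_A,X_A)$. Since $(\widehat B,\widehat D)$ determines $(B,D)$, we have $H(U\mid\widehat B,X,\widehat D)\le\delta N$.

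The law $\pi$ is stochastically dominated by $\Poi(\tau)$. Hence an independent $\pi$-read-out $(\widehat D',\widehat Y')$ can be obtained from $(D',Y')$ by discarding reads at random. The tuple $(\widehat B,\widehat D,\widehat D',\widehat Y')$ is then a randomized function of $(B,D,X_A,D',Y')$. By Proposition~\ref{prop:finite},
\[
H(U\mid B,D,D',Y')\le H(X_A\mid A)+H(U\mid\widehat B,\widehat D,\widehat D',\widehat Y')\le\epsilon N/2+\epsilon N/2.\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:general}}

We let the containers $1,\ldots,K$ fail in this order. By Theorem~\ref{thm:resample}, each of the $K$ new containers is nearly determined by the preceding ones together with one fixed sample of the original containers $2,\ldots,M$. That sample must then determine the file. The second part of Theorem~\ref{thm:general} follows from the next proposition by passing to a subsequence.

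\begin{proposition}\label{prop:lower}
Let $W$ be noisy, $\tau>0$, and $0<\kappa\le K$. Consider schemes for an infinite set of values of $n$, with $k/n\to\kappa$ and $\Tbar\le\tau n$. Suppose that the two conditions of Definition~\ref{def:reliable} hold for the failure sequences $(1,\ldots,\ell)$ with $\ell\le K$. Then $\tau\ge\tau^*(\kappa)$.
\end{proposition}

Fix $\tau<\tau_1<\tau'$ and put $t=\lfloor\tau_1n\rfloor$. Let $X\in\Sigma^N$, where $N=(M-1)n$, list the initial contents of the containers $2,\ldots,M$. During the $\ell$-th repair, the containers $1,\ldots,\ell-1$ hold $U_1,\ldots,U_{\ell-1}$, and the containers $\ell+1,\ldots,M$ hold their initial contents.

We construct the reads as follows. Given $(V,R_0)$, let $(D^1,Y^1),\ldots,(D^K,Y^K)$ and $(D',Y')$ be independent read-outs of $X$ at depth $\tau'$. In the $\ell$-th repair, a container $j>\ell$ delivers its reads from $(D^\ell,Y^\ell)$ in uniformly random order, followed by fresh reads if these run out. A container $j<\ell$ delivers fresh reads. This gives the correct law of the repair process. The read-out $(D',Y')$ is not used by the scheme.

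Let $\Omega$ consist of $R_0$, the coins that determine the random orders, and the infinite index sequences for the reads of the containers $j<\ell$ in each repair $\ell$. The coins can be taken to be independent uniform time stamps, one for each potential read. Then $\Omega^*\triangleq(\Omega,D^1,\ldots,D^K)$ is independent of $V$.

Let $G_\ell$ be the event that, for every $m\le\ell$, we have $T_m\le t$ and every container $j>m$ has at least $t$ reads in $(D^m,Y^m)$. Write $G=G_K$, and define
\[
\widehat U_\ell\triangleq\begin{cases}(T_\ell,U_\ell)&\text{on }G_\ell,\\ \perp&\text{otherwise.}\end{cases}
\]

\begin{claim}\label{clm:good}
We have $\Pr[G]\ge(1-\tau/\tau_1)^K-o(1)$.
\end{claim}
\begin{proof}
By Markov's inequality, $\Pr[T_\ell>t\mid R_{\ell-1}]\le\tau n/(t+1)\le\tau/\tau_1$. The record $R_{\ell-1}$ contains $T_1,\ldots,T_{\ell-1}$, so all $K$ repairs stop by time $t$ with probability at least $(1-\tau/\tau_1)^K$. Each of the boundedly many read counts in the definition of $G$ is $\Poi(\tau'n)$, and it is below $t$ with probability $o(1)$.
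\end{proof}

\begin{claim}\label{clm:simulate}
We have $H(\widehat U_1,\ldots,\widehat U_K\mid\Omega^*,D',Y')=o(n)$.
\end{claim}
\begin{proof}
Fix $\ell$ and put $B_\ell=(\Omega,D^1,\ldots,D^{\ell-1},\widehat U_1,\ldots,\widehat U_{\ell-1})$. Given $(B_\ell,X)$, the pairs $(D^\ell,Y^\ell)$ and $(D',Y')$ are independent read-outs of $X$.

If some earlier $\widehat U_m$ equals $\perp$, then $\widehat U_\ell=\perp$. Otherwise, $B_\ell$ determines $R_{\ell-1}$ and the contents of the containers $1,\ldots,\ell-1$. In this case, $D^\ell$ tells us whether $(D^\ell,Y^\ell)$ has enough reads. If it does, the first $t$ steps of the repair can be run from $(B_\ell,D^\ell,Y^\ell)$, with fresh noise for the reads of the containers $j<\ell$. Thus $\widehat U_\ell$ is a randomized function of $(B_\ell,D^\ell,Y^\ell)$. In particular, it is independent of $V$ given $(B_\ell,X,D^\ell)$.

Let $\widehat T_\ell$ equal $T_\ell$ on $G_\ell$ and $\perp$ otherwise. On $G_\ell$, the record $R_\ell$ is a function of $(B_\ell,D^\ell,\widehat T_\ell)$. Hence
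\begin{align*}
H(\widehat U_\ell\mid B_\ell,X,D^\ell)&=H(\widehat U_\ell\mid B_\ell,X,D^\ell,V)\\
&\le H(\widehat T_\ell)+\Pr[G_\ell]\,H_{G_\ell}(U_\ell\mid V,R_\ell)\\
&\le\log(t+2)+H(U_\ell\mid V,R_\ell)=o(n),
\end{align*}
where the last line uses Lemma~\ref{lem:event} and cleanliness. Theorem~\ref{thm:resample} now gives $H(\widehat U_\ell\mid B_\ell,D^\ell,D',Y')=o(n)$. The claim follows from the chain rule.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Claim~\ref{clm:good}, $\Pr[G]$ is bounded away from zero. So every decoder with error probability $o(1)$ still has error probability $o(1)$ given $G$. On $G$, the tuple $(\Omega^*,\widehat U_1,\ldots,\widehat U_K)$ determines $R_K$ and $U_1,\ldots,U_K$. Claim~\ref{clm:simulate}, Lemma~\ref{lem:event}, and Fano's inequality give
\[
H_G(V\mid\Omega^*,D',Y')\le H_G(\widehat U_1,\ldots,\widehat U_K\mid\Omega^*,D',Y')+H_G(V\mid R_K,U_1,\ldots,U_K)=o(n).
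\]
On the other hand, $H_G(V\mid\Omega^*)\ge k-O(1)$ by Lemma~\ref{lem:event}.

Let $P_i$ be the law of $X_i$ given $G$, and let $\overline P=\frac1N\sum_iP_i$. The event $G$ does not involve $(D',Y')$. So, given $G$, this pair is still a read-out of $X$, and it is independent of $(V,\Omega^*)$ given $X$. Since a read-out is a memoryless channel,
\begin{equation}\label{eq:rate}
k-o(n)\le I_G(V;D',Y'\mid\Omega^*)\le I_G(X;D',Y')\le\sum_{i=1}^NI_{\tau'}(P_i)\le(M-1)\,n\,I_{\tau'}(\overline P).
\end{equation}

Next, take any $K$ of the containers $2,\ldots,M$. The file can be decoded from their initial contents and $R_0$. By Fano's inequality and Lemma~\ref{lem:event}, $k-o(n)$ is at most the sum of $H(P_i)$ over their $Kn$ strands. Averaging over the choice of the containers and using concavity, we get
\begin{equation}\label{eq:storage}
k-o(n)\le K\,n\,H(\overline P).
\end{equation}

Pass to a subsequence on which $\overline P$ converges to some $P$. By \eqref{eq:rate} and \eqref{eq:storage}, we have $(M-1)I_{\tau'}(P)\ge\kappa$ and $KH(P)\ge\kappa$. Thus $\tau'\ge\tau^*(\kappa)$. Since $\tau'>\tau$ was arbitrary, the proposition follows.
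\end{proof}

\section{Proof of Theorem~\ref{thm:mds}}

The last ingredient is that MDS systems are automatically clean.

\begin{claim}\label{clm:clean}
Let $k=Kn-o(n)$ and $\Tbar=O(n)$. If the reliability condition of Definition~\ref{def:reliable} holds for a fixed sequence of $\ell\ge1$ failures, then $H(U_\ell\mid V,R_\ell)=o(n)$ for this sequence.
\end{claim}
\begin{proof}
The record $R_\ell$ is a function of $R_0$, the infinite index sequences of all the reads, and $T_1,\ldots,T_\ell$. The first two are jointly independent of $V$. A nonnegative integer random variable with mean $\mu$ has entropy at most $\log(e(\mu+1))$. Therefore
\[
I(V;R_\ell)\le\sum_{m\le\ell}H(T_m)=O(\log n).
\]
Let $A$ be the current contents of $K$ containers that include the new one. Fano's inequality gives $H(V\mid A,R_\ell)=o(n)$, so $I(V;A\mid R_\ell)\ge k-o(n)$. Hence
\[
H(U_\ell\mid V,R_\ell)\le H(A\mid R_\ell)-I(V;A\mid R_\ell)\le Kn-k+o(n)=o(n).\qedhere
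\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
The condition $KH(P)\ge K$ forces $P$ to be uniform, so $\tau^*(K)=\tmds$ by Lemma~\ref{lem:info}. Suppose that $\Tbar\le\tau n$ for infinitely many $n$. Along these values of $n$, Claim~\ref{clm:clean} supplies the cleanliness needed in Proposition~\ref{prop:lower}, and therefore $\tau\ge\tmds$. For the upper bound, apply the first part of Theorem~\ref{thm:general} with $k=Kn$, and let $\tau$ decrease to $\tmds$ slowly enough that the error probability of a repair still tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Suppose that there is no such $\sigma$. For each positive integer $m$, we can then choose a scheme with $n\ge m$, $\Tbar\le\tau n$, and $k>(K-1/m)n$, whose decoding error probabilities are at most $1/m$ for all the failure sequences $(1,\ldots,\ell)$ with $\ell\le K$. Claim~\ref{clm:clean} and Proposition~\ref{prop:lower} apply to these schemes with $\kappa=K$. They give $\tau\ge\tmds$, a contradiction.
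\end{proof}

\end{document}
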